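\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\err}{\overline{\mathrm{err}}}
\newcommand{\Cov}{\mathrm{COV}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Tmax}{T_{\max}}

\title{Learning Step Functions with CART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An additive step function with $V$ constant pieces is represented exactly by a tree with $V$ leaves. Theorem 4 of Klusowski (2020) asserts that pruned CART learns such a function from noiseless data at the parametric rate, up to a logarithm, under every input distribution. This paper disproves that assertion and determines what can replace it. Every additive step function is learned at a polynomial rate $n^{-\kappa}$, with an exponent that does not depend on the input distribution, but the worst-case exponent is $\exp(-\Theta(V^{1/3}))$. It is $\Theta(V^{-2})$ when at most two variables are relevant, and $d_0^{-(1+o(1))d_0}$ for sums of $d_0$ decision stumps. Even the indicator of an interval can have prediction error above $n^{-0.14}$. One irrelevant variable causes these slow rates, under a fixed density bounded away from zero and infinity, and no pruning avoids them. The exponents are governed by the weights needed to represent threshold functions on a grid.
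\end{abstract}

\section{Introduction}

Regression trees output step functions, so a step function observed without noise ought to be their easiest target. If it has $V$ rectangular pieces in $d$ dimensions, a least squares tree with $V$ leaves has prediction error $O(V\log(nd)/n)$. The greedy CART algorithm \cite{breiman} can miss interactions, but additive functions have none. Klusowski \cite[Theorem 4]{K} states that for additive step functions pruned CART has error $O(Vd\log(n/d)/n)$, whatever the input distribution. The argument is that every split falls at a jump of a component function. It treats the response as constant between consecutive jumps of that component, which is valid for $d=1$ but not when other variables affect the response. We therefore reopen the following question:
\begin{quotation}
\centering\textit{How quickly is CART guaranteed to learn an additive step function?}
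\end{quotation}

Later work leaves a wide gap. For arbitrary input distributions, Klusowski and Tian \cite{KT} prove the rate $1/\log n$ for additive models of bounded variation. The polynomial rates in \cite{chi,MW} and the pointwise rates in \cite{xu} assume sufficient impurity decrease, whose constant depends on the input distribution. The results of \cite{SZ} for binary inputs also restrict that distribution. On the negative side, the lower bounds of \cite{TAY} for additive models rest on approximation error, which vanishes for step functions, and those of \cite{CKT} concern pointwise error. The closest examples to ours are those of \cite{BLQT,TKB}, in which greedy trees fail on targets that have small trees. There the targets are nonadditive and the dimension grows. The idea of distracting a greedy tree with weakly informative variables appears in \cite{BLQT}.

We show that the parametric rate fails for a fixed additive function, in fixed dimension, under a fixed distribution. One variable can distract CART at all scales until the sample is nearly exhausted. We also prove matching guarantees. The worst-case convergence exponent is polynomially small in $V$ with two relevant variables, and it drops to $\exp(-\Theta(V^{1/3}))$ with three. For sums of $d_0$ stumps it is about $d_0^{-d_0}$, in contrast with the exponent $\Omega(1/d_0)$ stated for smooth components and independent inputs in \cite[Theorem 3]{K}.

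\subsection{Learning setting}

The data are $n$ independent copies of $(\bX,Y)$, where $\bX\in[0,1]^d$ and $Y=f(\bX)$. For a tree $T$, we write $\err(T)$ for its mean squared training error, $\Err(T)$ for its mean squared error at an independent test point, and $|T|$ for its number of leaves. The letters $c,C$ denote positive universal constants.

A \emph{grid} partitions the $j$th coordinate axis into $V_j\ge2$ intervals of positive length, for $j=1,\dots,d_0$. It has $V=\prod_jV_j$ \emph{cells}. A \emph{step function with at most $V$ pieces} is a nonconstant function that is constant on each cell of a grid with at most $V$ cells. We regard it as a function on $[0,1]^d$ for any $d\ge d_0$. A \emph{cut} $H$ is the union of the cells whose $j$th interval is among the first $k$, for some $j$ and $1\le k<V_j$. The \emph{additive} step functions are those of the form $g=a_0+\sum_Ha_H\one_H$, and we put $\TV(g)=\sum_H|a_H|$. All proofs are in the supplement.

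\section{Preliminaries}

\subsection{Growing the tree}

Splitting a node by an axis-parallel half-space $H$ decreases its impurity by
\begin{equation}\label{eq:gain}
\frac{\Cov_\pi(Y,\one_H)^2}{\pi(H)(1-\pi(H))},
\end{equation}
where $\pi$ is the distribution in the node and $0/0=0$. We call \eqref{eq:gain} the \emph{gain}. CART maximizes the empirical gain, breaks ties arbitrarily, and puts the threshold midway between adjacent data values. It continues until the response is constant in each leaf, which gives the tree $\Tmax$. Leaves predict their sample means. For a distribution $\pi$ on the cells, let $\Delta(\pi)$ be the largest gain of a cut.

\subsection{Pruning the tree}

Write $T\preceq\Tmax$ for pruned subtrees. As in \cite{K}, $\widehat T$ minimizes $R_\alpha(T)=\err(T)+\alpha|T|$ over these subtrees, with $\alpha=\Theta((d/n)\log(n/d))$ unless stated otherwise. The next bound is standard; compare \cite[Theorem 1]{K}.

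\begin{fact}\label{fact:test}
Suppose $0\le f\le1$. With probability at least $1-1/n$, every axis-parallel tree with values in $[0,1]$ satisfies
$\Err(T)\le2\,\err(T)+C|T|\log(2nd)/n$.
\end{fact}

We use one exponent for guarantees and another for counterexamples.

\begin{definition}
Let $\kappa(f)$ be the supremum of the $\kappa\in[0,1]$ such that $\Err(\widehat T)=O_{\Pp}(n^{-\kappa})$ for every fixed $d\ge d_0$ and every distribution of $\bX$.

Let $\overline\kappa(f)$ be the infimum, capped at $1$, of the $\beta$ for which some density on $[0,1]^{d_0+1}$, independent of $n$ and bounded away from zero and infinity, gives
\begin{equation}\label{eq:slow}
\Pp\Big(\min_{T\preceq\Tmax}\Err(T)\ge n^{-\beta}\Big)\longrightarrow1.
\end{equation}
\end{definition}

Clearly $\kappa(f)\le\overline\kappa(f)$. The minimum in \eqref{eq:slow} covers every pruning method, every depth, and the fully grown tree. The claim in \cite[Theorem 4]{K} would give $\kappa(f)=1$ for every additive step function.

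\section{From Impurity Decrease to Convergence Rates}

\subsection{Bounding the training error}

The analysis in \cite{K} uses the squared Pearson correlation between the response and the best stump, which is the gain divided by the variance. Even for the indicator of an interval, this ratio has infimum zero over distributions. We normalize by the mean absolute deviation $M(\pi)=\E_\pi|f-\E_\pi f|$ instead, and set
\[
\lambda(f)=\inf_{\pi:\,M(\pi)>0}\Delta(\pi)/M(\pi)^2 .
\]

\begin{theorem}\label{thm:upper}
There is a function $\theta(\cdot)$ on $(0,1]$ with $\theta(\ell)\ge c\ell$ and $\theta(\ell)=(1-O(\sqrt\ell))\,\ell/\log4$ for which the following holds. Let $f$ be a step function with $0\le f\le1$, and let $0<\lambda\le\min\{1,\lambda(f)\}$. Put $\theta=\theta(\lambda/16)$, or $\theta=\theta(\lambda)$ if $f$ is $\{0,1\}$-valued. Then, for every sample and every $\alpha\in(0,1]$,
\[
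\min_{T\preceq\Tmax}R_\alpha(T)\le5\,\alpha^{\theta/(1+\theta)}.
\]
Consequently $\kappa(f)\ge\theta/(1+\theta)\ge c\lambda$.
\end{theorem}

With $\alpha=\log(2nd)/n$, Fact \ref{fact:test} turns this into the finite sample bound $C(\log(2nd)/n)^{c\lambda}$. The proof adapts the square root potential of Kearns and Mansour \cite{KM} to real responses and weights it by a power of the node size.

\subsection{An irrelevant variable that wins the splits}\label{sec:decoy}

A \emph{level pair} for $f$ consists of distributions $P_0,P_1$ on the cells, supported on two different level sets of $f$. For $0<u<1$, let $\pi_u=(1-u)P_0+uP_1$ and
\[
\Gamma(u)=\max_{\text{cuts }H}\frac{(P_1(H)-P_0(H))^2}{4\pi_u(H)(1-\pi_u(H))}.
\]
Then $\Gamma(1/2)$ is the largest squared correlation between $Y$ and a cut under $\pi_{1/2}$. Both $\pi_{1/2}(H)$ and $1-\pi_{1/2}(H)$ are at least $|P_1(H)-P_0(H)|/2$, and one of them is at least $1/2$. Hence
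\begin{equation}\label{eq:ks}
\Gamma(1/2)\le\max_H|P_1(H)-P_0(H)|.
\end{equation}

A small correlation in one node would only delay CART briefly. The next theorem shows that one additional variable can preserve it through order $\log n$ levels.

\begin{theorem}\label{thm:lower}
Let $(P_0,P_1)$ be a level pair for a step function $f$.
\begin{enumerate}
\item[(a)] We have $\overline\kappa(f)\le C\,\Gamma(1/2)$.
\item[(b)] If $(P_1(H)-P_0(H))^2\le4\gamma^2P_0(H)(1-P_0(H))$ for every cut $H$, then
\[
\overline\kappa(f)\le\frac{\log(1+\gamma^2)}{\log(4+4\gamma^2)}.
\]
\end{enumerate}
\end{theorem}

Up to a monotone transformation, the binary digits of the additional variable are independent noisy reports of the level set. Each digit has a larger gain than every cut. We reverse the meaning of every second digit, which makes the split on the next unread digit the best threshold. CART then reads the digits one at a time and divides its sample at each step.

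\subsection{Size of the correlation via threshold weights}

Fix a grid. A nonconstant function $\chi$ from the cells to $\{-1,1\}$ is a \emph{threshold function} if $\chi g\ge1$ for some additive step function $g$ on the grid. Its \emph{weight} $W(\chi)$ is the least $\TV(g)$ of such a $g$. Let $W$ be the largest weight of a threshold function on the grid.

\begin{theorem}\label{thm:weight}
Every additive step function $f$ on the grid has $\lambda(f)\ge4/W^2$, and hence $\kappa(f)\ge c/W^2>0$. Some additive step function on the grid has $\overline\kappa(f)\le C/W$.
\end{theorem}

The first part applies the averaging over splits of \cite{K,KT} to an additive function that separates the values of $f$ at its mean. The second uses the duality between margins and weak learning \cite{FS}. Complementary slackness shows that the optimal separator is itself a hard regression function.

\section{Main Results}

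\subsection{Two small counterexamples}

The parametric rate already fails with three pieces. It also fails for the example used to illustrate the claim in \cite{K}, when the two coefficients are equal.

\begin{corollary}\label{cor:small}
Let $f=\one(1/3<x_1\le2/3)$, or $f=\one(x_1<s_1)+\one(x_2<s_2)$ with $s_1,s_2\in(0,1)$. Then $\overline\kappa(f)\le1-\log_54<0.14$.
\end{corollary}

\subsection{Worst-case rates for additive step functions}

\begin{theorem}\label{thm:main}
As $V\to\infty$ in (a) and (b), and as $d_0\to\infty$ in (c), both $\inf_f\kappa(f)$ and $\inf_f\overline\kappa(f)$ are
\begin{enumerate}
\item[(a)] $\exp(-\Theta(V^{1/3}))$, over additive step functions with at most $V$ pieces;
\item[(b)] $\Theta(V^{-2})$, over those with at most $V$ pieces and $d_0\le2$;
\item[(c)] $d_0^{-(1+o(1))d_0}$, over sums of decision stumps in $d_0$ distinct variables.
\end{enumerate}
\end{theorem}

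Three monotone components suffice for (a). If $i,j\in\{0,\dots,J\}$ and $k\in\{0,\dots,J-1\}$ index the intervals of three variables, we show that
\begin{equation}\label{eq:three}
f=2^i+2^j-2^{k+1}\qquad\text{has}\qquad\overline\kappa(f)\le C\,2^{-J}.
\end{equation}
The exponents are unchanged when $f$ is rescaled to take values in $[0,1]$.

\subsection{A sharp constant for square waves}

For one natural family, Theorems \ref{thm:upper} and \ref{thm:lower} agree in their leading constants.

\begin{theorem}\label{thm:wave}
Let $f$ be a function of one variable that alternates between $0$ and $1$ on $V\ge3$ consecutive intervals. Then both $\kappa(f)$ and $\overline\kappa(f)$ are
\[
\frac{\pi^2}{8V^2\log2}\,\big(1+O(1/V)\big).
\]
\end{theorem}

\section{Conclusion}

CART learns each additive step function at a polynomial rate, but the exponent can be extremely small. The loss comes entirely from greedy splitting, since a least squares tree attains the parametric rate up to a logarithm on the same data. Our examples use dependent inputs with a nonsmooth density, whose bounds depend on $f$ and on $\beta$ in \eqref{eq:slow}. They do not decide whether the rate claimed in \cite{K} holds for independent inputs. We also leave open the constant in Theorem \ref{thm:main}(a) and the exact exponent for the indicator of an interval.

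\newpage
\appendix
\section*{Supplementary Material}

Appendix \ref{app:main} proves the results in the order in which they were stated. Appendix \ref{app:aux} contains three supporting lemmas.

\section{Main Proofs}\label{app:main}

\begin{proof}[Proof of Fact \ref{fact:test}]
Let $\mathcal F$ be a class of $[0,1]$-valued functions, and let $\mathcal N(\epsilon)$ be its largest empirical $L_1$ covering number on $n$ points. By \cite[Theorem 11.4]{GKKW}, for $a,b>0$ the probability that some member has $\Err\ge2\,\err+a+b$ is at most $14\,\mathcal N(b/40)e^{-an/2568}$. For trees with $m$ leaves, counting shapes, splits, and rounded leaf values gives $\mathcal N(1/n)\le(4d(n+1)^2)^m$. Take $b=40/n$ and $a=Cm\log(2nd)/n$, and sum over $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We take $\theta(\cdot)$ from Lemma \ref{lem:numerical}. All expectations in this proof are empirical. For a node $t$, let $p_t$ be its fraction of the sample, $M_t$ its mean absolute deviation, and $\Delta_t$ the gain of its CART split, with $\Delta_t=0$ at leaves of $\Tmax$. Then $\Delta_t\ge\lambda M_t^2$. We construct a potential $G_t$ with $M_t/2\le G_t^2\le2M_t$ such that the daughters $t_1,t_2$ of each internal node satisfy
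\begin{equation}\label{eq:potential}
p_{t_1}^{1-\theta}G_{t_1}+p_{t_2}^{1-\theta}G_{t_2}\le p_t^{1-\theta}G_t.
\end{equation}
Write $q_i=p_{t_i}/p_t$, and recall that $\Delta_t=\sum_iq_i(\E_{t_i}Y-\E_tY)^2$.

\emph{General responses.} Set
\[
G_t=\min_{a\in\mathbb R}\Big\{\sqrt{\E_t(Y-a)_+}+\sqrt{\E_t(a-Y)_+}\Big\}.
\]
Taking $a=\E_tY$ gives $G_t^2\le2M_t$. Also $G_t^2\ge\min_a\E_t|Y-a|\ge M_t/2$.

To prove \eqref{eq:potential}, rescale $Y$ so that $G_t=1$, and fix a minimizing $a$. Let $x,y$ be the two square roots in $t$, so that $x+y=1$. Let $x_i,y_i$ be the corresponding roots in $t_i$, with the same $a$. Put
\[
h_i=x_i+y_i,\qquad e_i=\sqrt{(x_i-x)^2+(y_i-y)^2},\qquad m_i=\tfrac12(\E_{t_i}Y-\E_tY).
\]
Then $G_{t_i}\le h_i\le1+2e_i$. Since $\sum_iq_ix_i^2=x^2$ and $x\le1$,
\[
\sum_iq_i(x_i-x)^2=2x\Big(x-\sum_iq_ix_i\Big)\le2\Big(x-\sum_iq_ix_i\Big).
\]
Adding the same inequality for $y$ gives $\sum_iq_ih_i\le1-\frac12\sum_iq_ie_i^2$. Next, $2m_i=(x_i^2-x^2)-(y_i^2-y^2)$, so $|m_i|\le e_i(1+e_i)$. Finally, $\sum_iq_im_i=0$ and $\sum_iq_im_i^2=\Delta_t/4\ge\lambda/16$, because $M_t\ge1/2$. Lemma \ref{lem:numerical} with $\ell=\lambda/16$ gives \eqref{eq:potential}.

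\emph{Binary responses.} Let $u=\E_tY$ and $u_i=\E_{t_i}Y$, and set $G_t^2=u(1-u)=M_t/2$. Put
\[
x_i=\sqrt{u_i/u},\quad y_i=\sqrt{(1-u_i)/(1-u)},\quad h_i=x_iy_i,\quad e_i=|x_i-y_i|,\quad m_i=\tfrac12(x_i^2-y_i^2).
\]
Then $h_i=G_{t_i}/G_t$ and $\sum_iq_ih_i=1-\frac12\sum_iq_ie_i^2$. Since $1$ lies between $x_i$ and $y_i$, we have $h_i\le1+e_i$ and $|m_i|\le e_i(1+e_i)$. Also $m_i=(u_i-u)/M_t$. Thus Lemma \ref{lem:numerical} applies with $\ell=\lambda$ and again gives \eqref{eq:potential}.

\emph{The subtree.} Let $T$ stop at the first node on each path with $p_t\Delta_t\le\epsilon$. Each split of $T$ lowers the training error by more than $\epsilon$, so $|T|\le1+1/\epsilon$. Each leaf has $p_tM_t^2\le\epsilon/\lambda$, and its variance is at most $M_t\le1$. Summing over leaves and using $\theta\le1/4$ and \eqref{eq:potential}, we get
\[
\err(T)\le\sum_tp_tM_t\le\sum_tp_t^{1-\theta}M_t^{1/2}(p_tM_t^2)^\theta\le\sqrt2\,G_{\rm root}\,(\epsilon/\lambda)^\theta\le3\epsilon^\theta.
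\]
The last step uses $G_{\rm root}\le\sqrt2$ and $\lambda^{-\theta}\le\lambda^{-\lambda}<3/2$. Now take $\epsilon=\alpha^{1/(1+\theta)}$. For fixed $d$, Fact \ref{fact:test} gives $\Err(\widehat T)=O_{\Pp}(R_\alpha(\widehat T))$, which proves the bound on $\kappa(f)$.
\end{proof}

Theorem \ref{thm:lower} will follow from the next lemma, which contains the construction.

\begin{lemma}[Construction from Section \ref{sec:decoy}]\label{lem:construct}
Let $(P_0,P_1)$ be a level pair for $f$. Fix $\delta,u_0\in(0,1)$ and an integer $L\ge2$. Put $r=(1+\delta)/(1-\delta)$, and define $u_S$ by $u_S/(1-u_S)=r^Su_0/(1-u_0)$. Suppose that
\begin{equation}\label{eq:win}
\Gamma(u_S)<\frac{\delta^2}{1-\delta^2(1-2u_S)^2}\qquad\text{for all integers }|S|<L.
\end{equation}
Then
\[
\overline\kappa(f)\le\beta_0:=1-\frac{\log(2\cos(\pi/(2L)))}{\log(2/\sqrt{1-\delta^2})}.
\]
\end{lemma}

\begin{proof}
An affine change of the response does not change the maximizers of the gain. We may therefore assume that $f=0$ under $P_0$ and $f=1$ under $P_1$. Fix $\beta\in(\beta_0,1)$.

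\emph{Step 1: the irrelevant variable.} Let $B$ be Bernoulli with mean $u_0$. Given $B$, let $\xi_1,\xi_2,\dots$ be independent signs with mean $(2B-1)\delta$. Let $Z\in[0,1]$ have $k$th binary digit $(1+(-1)^{k-1}\xi_k)/2$. The distribution function of $Z$ is continuous and strictly increasing. Applying it to $Z$ gives a uniform variable $U$, which will be the last coordinate of $\bX$.

For a word $w\in\{-1,1\}^k$ with sum $S(w)$, the event $(\xi_1,\dots,\xi_k)=w$ agrees almost surely with $U\in I_w$ for an interval $I_w$. Put $b=\sqrt{1-\delta^2}/2$. Since $(1\pm\delta)/2=b\,r^{\pm1/2}$,
\begin{equation}\label{eq:length}
\Pp(B=1\mid U\in I_w)=u_{S(w)},\qquad|I_w|=b^k\big(u_0r^{S(w)/2}+(1-u_0)r^{-S(w)/2}\big).
\end{equation}
The next sign divides $I_w$ into two daughter intervals, which meet at a point $z_w$.

\emph{Step 2: the relevant variables.} There are two adjacent cells on which $f$ differs. Say that their common face lies in $\{x_j=s\}$. Choose an interior point, called a center, in each grid interval of each coordinate, so that no average of two centers in coordinate $j$ equals $s$. Here the two centers may coincide. Choose $\zeta>0$ so small that all these averages are more than $2\zeta$ from $s$, and the $\zeta$-neighborhood of each center lies inside its interval.

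Generate the first $d_0$ coordinates of $\bX$ as follows. With probability $\eta$, independently of $(B,U)$, draw them uniformly from $[0,1]^{d_0}$ and call the observation a \emph{background point}. Otherwise, draw a cell from $P_B$ and then a uniform point in the cube of half-width $\zeta$ about its center. Since $U$ is uniform, the density of $\bX$ lies between $\eta$ and $1+(2\zeta)^{-d_0}$. We choose $\eta$ in Step 5. The constants introduced before then do not depend on it.

\emph{Step 3: population splits.} Let $t_w=[0,1]^{d_0}\times I_w$. Denote the daughter intervals, in either order, by $I',I''$, and the means of $Y$ on them by $\mu',\mu''$. Let $\Delta_w$ be the population gain of the split at $z_w$. We claim that there are $c_0,\eta_0>0$ such that the following hold whenever $\eta\le\eta_0$ and $|S(w)|<L$.
\begin{enumerate}
\item[(i)] Both daughters have length at least $c_0|I_w|$, and $|\mu'-\mu''|\ge c_0$.
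\item[(ii)] Every split along one of the first $d_0$ variables has gain at most $\Delta_w-c_0$. In particular, $\Delta_w\ge c_0$.
\item[(iii)] The split along $U$ at $z\in I_w$ has gain at most $\Delta_w(1-|z-z_w|/|I_w|)$.
\item[(iv)] If $z$ is interior to $I'$ and $\nu$ is the mean of $Y$ given that $U$ lies between $z$ and $z_w$, then $\mu'$ lies between $\nu$ and $\mu''$.
\end{enumerate}

For every interval $J$ we have $\E[Y\mid U\in J]=(1-\eta)\Pp(B=1\mid U\in J)+\eta\int f$. Only finitely many values $u=u_{S(w)}$ occur, so (i) follows.

In $t_w$, the next sign equals $1$ with probability $(1+\delta(2u-1))/2$, and the indicator of this event has covariance $(1-\eta)u(1-u)\delta$ with $Y$. Also $\Cov_{\pi_u}(f,\one_H)=u(1-u)(P_1(H)-P_0(H))$. Therefore
\[
\Delta_w=\frac{4(1-\eta)^2u^2(1-u)^2\delta^2}{1-\delta^2(1-2u)^2},\qquad\Delta(\pi_u)=4u^2(1-u)^2\Gamma(u).
\]
By \eqref{eq:gain}, a split with probability $x$ and covariance $v$ has gain $\psi(x,v)=v^2/(x(1-x))$. All such pairs lie in the compact set where $0\le x\le1$ and $|v|\le(\max f-\min f)\,x(1-x)$, and $\psi$ is uniformly continuous on that set.

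Suppose first that $\eta=0$. As a threshold crosses the neighborhood of a center, $(x,v)$ moves along a segment. Each endpoint corresponds to a cut or to a trivial split. The set $\{v^2\le\Delta(\pi_u)x(1-x)\}$ is convex, so all these gains are at most $\Delta(\pi_u)$. This is less than $\Delta_w$ by \eqref{eq:win}. A positive $\eta$ changes $(x,v)$ by $O(\eta)$ uniformly over thresholds, so (ii) follows from uniform continuity.

For (iii) and (iv), let $J$ be the part of $I'$ between its outer endpoint and $z$. Let $\mu_J$ and $\mu$ be the means of $Y$ on $J$ and $I_w$. By Lemma \ref{lem:digits}, $\mu_J$ lies between $\mu'$ and $\mu$. With $x=|J|/|I_w|\le m=|I'|/|I_w|$, the gain at $z$ is
\[
\frac{x}{1-x}(\mu_J-\mu)^2\le\frac{x}{1-m}(\mu'-\mu)^2=\frac xm\Delta_w\le(1-(m-x))\Delta_w.
\]
This is (iii). Since $\mu'$ is a weighted average of $\mu_J$ and $\nu$, and $\mu_J$ lies between $\mu'$ and $\mu''$, we also get (iv).

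\emph{Step 4: empirical splits.} Let $\Pp_n$ be the empirical distribution and $\tau=(\log n)/n$. We use the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL}. Over a class of sets with shatter coefficient $\mathcal S$, each of $\sup(\Pp-\Pp_n)/\sqrt{\Pp}$ and $\sup(\Pp_n-\Pp)/\sqrt{\Pp_n}$ is at most $2\sqrt{\log(4n\mathcal S(2n))/n}$ with probability at least $1-1/n$. Rectangles have $\mathcal S(2n)\le(2n+1)^{2d}$, and a rectangle meets each cell in a rectangle. So on an event $\mathcal E$ of probability at least $1-2/n$, every rectangle $A$ satisfies
\begin{equation}\label{eq:vc}
|(\Pp_n-\Pp)(\one_A)|+|(\Pp_n-\Pp)(Y\one_A)|\le C_1\big(\sqrt{\tau\Pp(A)}+\tau\big),
\end{equation}
where $C_1$ depends only on $f$ and its grid.

We claim that there are constants $K>0$ and $K'>2K$ for which the following holds on $\mathcal E$.
\begin{quote}
Suppose $|S(w)|<L$ and $|I_w|\ge K'\tau$. Let $\hat t=[0,1]^{d_0}\times\hat I$ be a node such that the endpoints of $\hat I$ are within $K\tau$ of those of $I_w$. Then CART splits $\hat t$ along $U$, within $K\tau$ of $z_w$.
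\end{quote}

Use \eqref{eq:vc} to choose $K$ so that every slab $\{U\in J\}$ with $|J|\ge K\tau$ contains data and has sample mean within $c_0/8$ of its population mean. Keep $K$ fixed. For the rest of this step, $o(1)$ denotes a quantity that tends to zero as $K'\to\infty$, uniformly in $n,w,\hat I$, and $\eta\le\eta_0$.

For every axis-parallel half-space $H$, the symmetric difference of $\hat t\cap H$ and $t_w\cap H$ has probability at most $2K\tau$. Hence \eqref{eq:vc} gives $\Pp_n(\hat t\cap H)=\Pp(t_w\cap H)+o(1)|I_w|$, and likewise for the integrals of $Y$. By uniform continuity of $\psi$, each empirical gain in $\hat t$ is within $o(1)$ of the corresponding population gain in $t_w$. For large $K'$, (ii) and (iii) now force CART to split along $U$, at a point $\hat z$ with $|\hat z-z_w|=o(1)|I_w|$. By (i), and again for large $K'$, the daughter sample means $\hat\mu',\hat\mu''$ are within $c_0/8$ of $\mu',\mu''$.

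Suppose that $|\hat z-z_w|>K\tau$, and label the daughters so that $\hat z\in I'$. The data between $\hat z$ and $z_w$ are then fitted by $\hat\mu''$. Their mean $\hat\nu$ is within $c_0/8$ of $\nu$, so (i) and (iv) give
\[
|\hat\nu-\hat\mu''|-|\hat\nu-\hat\mu'|\ge|\mu'-\mu''|-c_0/2>0.
\]
Moving the threshold to $z_w$ would strictly reduce the sum of squares, even with the two fitted values unchanged. This contradicts the optimality of $\hat z$ and proves the claim.

\emph{Step 5: counting nodes.} Let $k$ be the largest integer with $r^{-L/2}b^k\ge K'\tau$. As $n\to\infty$, we have $k=(1+o(1))\log n/\log(1/b)$. Call a word of length $k$ \emph{admissible} if all its partial sums lie in $(-L,L)$. By \eqref{eq:length}, the interval of every prefix of such a word has length at least $K'\tau$. Apply Step 4 inductively from the root. On $\mathcal E$, each admissible $w$ gives a node $\hat t_w$ of $\Tmax$ whose endpoints are within $K\tau$ of those of $I_w$ and whose ancestors all split along $U$.

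The function $\phi(S)=\cos(\pi S/(2L))$ is at most $1$, equals $1$ at zero, and vanishes at $\pm L$. It satisfies $\phi(S+1)+\phi(S-1)=2\cos(\pi/(2L))\phi(S)$. So the number of admissible words is at least
\[
\sum_{w\text{ admissible}}\phi(S(w))=\big(2\cos(\pi/(2L))\big)^k=n^{1-\beta_0-o(1)}.
\]

Keep every second admissible interval from left to right, and enlarge it by $K\tau$ on each side. The enlarged intervals are disjoint because $K'>2K$. By \eqref{eq:length}, their lengths are at most $C_2\tau$, where $C_2=2K+K'r^L/b$. Call such an interval \emph{clean} if no background point of the sample has its $U$-value there. This has probability at least $(1-\eta C_2\tau)^n=n^{-\eta C_2-o(1)}$.

Now fix $\eta\in(0,\eta_0]$ with $\beta_0+\eta C_2<\beta$. The events that disjoint intervals are clean have nonpositive pairwise covariances, since $(1-x-y)^n\le(1-x)^n(1-y)^n$. The number of clean intervals thus has variance at most its mean, and its mean tends to infinity. By Chebyshev's inequality, there are at least $n^{1-\beta_0-\eta C_2-o(1)}$ clean intervals with probability tending to one.

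\emph{Step 6: the error of every subtree.} Consider a node $\hat t_w$ that lies over a clean interval. Each of its data points has $j$th coordinate within $\zeta$ of a center. Every threshold along $X_j$ at or below this node is therefore within $\zeta$ of an average of two centers, and so lies outside $[s-\zeta,s+\zeta]$. Above this node, all splits are along $U$.

It follows that, for every $T\preceq\Tmax$, the prediction on $\hat t_w$ does not change as $x_j$ ranges over $[s-\zeta,s+\zeta]$. But $f$ jumps at $x_j=s$ across the face chosen in Step 2, and the density is at least $\eta$. So $\hat t_w$ contributes at least $c_1\eta(K'-2K)\tau$ to $\Err(T)$, where $c_1>0$ depends only on $f$, its grid, and $\zeta$. Summing over the clean intervals gives, with probability tending to one,
\[
\min_{T\preceq\Tmax}\Err(T)\ge n^{-\beta_0-\eta C_2-o(1)}\ge n^{-\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
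(a) Put $\rho=\sqrt{\Gamma(1/2)}$. Since $\overline\kappa\le1$, we may assume $\rho<1/12$. For $u\in[1/4,3/4]$ we have $\pi_u\ge\pi_{1/2}/2$, and so $\Gamma(u)\le4\rho^2$. Take $\delta\in(2\rho,1/6]$, $u_0=1/2$, and $L=\lfloor1/(3\delta)\rfloor$. Then $L\log r\le3\delta L\le1$, so $u_S\in[1/4,3/4]$ for $|S|<L$, and \eqref{eq:win} holds. Lemma \ref{lem:construct} gives
\[
\overline\kappa(f)\le-\log_2\big(\sqrt{1-\delta^2}\cos(\pi/(2L))\big)\le C\delta^2.
\]
Let $\delta$ decrease to $2\rho$.

(b) Concavity of $x(1-x)$ gives $\Gamma(u)\le\gamma^2/(1-u)$. Fix $L$ and $\delta$ with $\delta^2/(1-\delta^2)>\gamma^2$. Then \eqref{eq:win} holds for all sufficiently small $u_0$. Apply Lemma \ref{lem:construct}, let $L\to\infty$, and let $1/(1-\delta^2)$ decrease to $1+\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weight}]
Let $M(\pi)>0$ and $\mu=\E_\pi f$. Set $\chi=1$ where $f>\mu$ and $\chi=-1$ elsewhere. Since $f$ is additive and takes finitely many values, $\chi$ is a threshold function. Choose $g=a_0+\sum_Ha_H\one_H$ with $\chi g\ge1$ and $\TV(g)\le W$. By \eqref{eq:gain},
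\[
M(\pi)\le\E_\pi[g\,(f-\mu)]=\sum_Ha_H\Cov_\pi(f,\one_H)\le\tfrac12W\sqrt{\Delta(\pi)}.
\]
Thus $\lambda(f)\ge4/W^2$. As $W\ge2$, Theorem \ref{thm:upper} applies with $\lambda=4/W^2$, after an affine change of $f$ and the corresponding rescaling of $\alpha$.

For the second assertion, let $\chi$ be a threshold function and let $g$ attain $W(\chi)$. By linear programming duality, $W(\chi)$ is the largest total mass of a measure $\nu\ge0$ on the cells such that
\begin{equation}\label{eq:dual}
\sum_x\nu_x\chi_x=0,\qquad\Big|\sum_{x\in H}\nu_x\chi_x\Big|\le1\quad\text{for all cuts }H.
\end{equation}
By complementary slackness, $g=\chi$ on the support of any optimal $\nu$. Let $P_0$ and $P_1$ be the normalized restrictions of $\nu$ to $\{\chi=-1\}$ and $\{\chi=1\}$. They form a level pair for $g$, with
\begin{equation}\label{eq:pair}
\pi_{1/2}=\nu/W(\chi),\qquad|P_1(H)-P_0(H)|\le2/W(\chi).
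\end{equation}
Now \eqref{eq:ks} and Theorem \ref{thm:lower}(a) give $\overline\kappa(g)\le C/W(\chi)$. Choose $\chi$ of largest weight.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:small}]
For the first function, let $P_0$ be uniform on the two outer cells and put $P_1$ on the middle cell. For the second, let $P_0$ be uniform on the two cells where $f=1$ and put $P_1$ on the cell where $f=0$. In both cases every cut has $P_0(H)=1/2$ and $P_1(H)\in\{0,1\}$. Apply Theorem \ref{thm:lower}(b) with $\gamma=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The three lower bounds on $\kappa$ follow from Theorem \ref{thm:weight} and Lemma \ref{lem:weights}. It remains to exhibit functions with small $\overline\kappa$.

(a) Take $f$ from \eqref{eq:three}, with $J\ge2$. For $0\le k<J$, put $p_k=2^{J-1-k}/(2^J-1)$. Let $P_0$ give mass $p_k$ to the cell $(k,k,k)$, where $f=0$. Let $P_1$ give mass $p_k/2$ to each of $(k+1,0,k)$ and $(0,k+1,k)$, where $f=1$.

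The third marginals agree. The first marginals agree at $1,\dots,J-1$, because $p_k=p_{k-1}/2$. They therefore differ only by a transfer of mass $p_{J-1}/2\le2^{-J}$ from $0$ to $J$. The same holds for the second marginals. By \eqref{eq:ks} and Theorem \ref{thm:lower}(a), $\overline\kappa(f)\le C2^{-J}$. The grid has $J(J+1)^2$ cells, so we may take $J=\lfloor V^{1/3}\rfloor-1$.

(b) Use the square wave of Theorem \ref{thm:wave}, whose proof below does not use the present theorem.

(c) Identify the cells with $\{-1,1\}^{d_0}$, and let $m=d_0-1$. We use a theorem of H{\aa}stad \cite{H}, extended to all $m$ by Alon and Vu \cite{AV}. It gives a function $\mathrm{sgn}(a_0+\sum_{j\le m}a_jx_j)$ on $\{-1,1\}^m$ such that every representation with integer coefficients has a coefficient of size at least $m^{(1/2-o(1))m}$.

Define $\chi(x)=\mathrm{sgn}(a_0x_{d_0}+\sum_{j\le m}a_jx_j)$. Take $g$ attaining $W(\chi)$ and set $x_{d_0}=1$. The resulting affine function changes sign, so all its coefficients, including the constant, have size at most $W(\chi)$. Multiplying them by $m+1$ and rounding to integers preserves every sign. Hence $W(\chi)\ge d_0^{(1/2-o(1))d_0}$.

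Since $\chi(-x)=-\chi(x)$, the constraints \eqref{eq:dual} are invariant under $x\mapsto-x$. By averaging, we may choose an optimal $\nu$ with $\nu_x=\nu_{-x}$. Then $\pi_{1/2}(H)=1/2$ for every cut, and \eqref{eq:pair} gives $\Gamma(1/2)\le4/W(\chi)^2$. Theorem \ref{thm:lower}(a) yields $\overline\kappa(g)\le d_0^{-(1-o(1))d_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wave}]
Consider a distribution on the cells with mean response $u\in(0,1)$, largest gain $\Delta$, and mean absolute deviation $M=2u(1-u)$. Write the mass of the first $k$ cells as $\sin^2\varphi_k$, where $0=\varphi_0\le\dots\le\varphi_V=\pi/2$. Let $v_k$ be the covariance of $Y$ with the indicator of these cells. By \eqref{eq:gain}, $|v_k|\le\sqrt\Delta\sin\varphi_k\cos\varphi_k$. If $y_k$ is the value on the $k$th cell, then
\[
|y_k-u|(\sin^2\varphi_k-\sin^2\varphi_{k-1})=|v_k-v_{k-1}|\le\tfrac12\sqrt\Delta\,(\sin2\varphi_k+\sin2\varphi_{k-1}).
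\]
When $\varphi_k>\varphi_{k-1}$, dividing by $\sin(\varphi_k+\varphi_{k-1})$ gives
\[
\varphi_k-\varphi_{k-1}\le\tan(\varphi_k-\varphi_{k-1})\le\sqrt\Delta/|y_k-u|.
\]
Each of the two values occurs on at most $(V+1)/2$ cells. Summing over $k$ gives $\pi/2\le(V+1)\sqrt\Delta/M$. Thus $\lambda(f)\ge\pi^2/(4(V+1)^2)$, and the binary case of Theorem \ref{thm:upper} gives the required lower bound on $\kappa(f)$.

For the other direction, let $m=\lceil V/2\rceil$, $h=\pi/(2m)$, and $\gamma=\frac12\tan h$. For $1\le i\le m$, let $P_0$ give cell $2i-1$ the mass
\[
\sin^2(ih)-\sin^2((i-1)h)=\gamma\big(\sin(2ih)+\sin(2(i-1)h)\big).
\]
For $1\le i<m$, let $P_1$ give cell $2i$ the mass $2\gamma\sin(2ih)$. The cumulative difference $P_0-P_1$ is $\gamma\sin(2ih)$ after cell $2i-1$, and $-\gamma\sin(2ih)$ after cell $2i$. Taking $i=m$ shows that $P_1$ has total mass one. At both cuts $P_0(H)=\sin^2(ih)$, so the hypothesis of Theorem \ref{thm:lower}(b) holds with equality. Hence
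\[
\overline\kappa(f)\le\frac{\gamma^2}{\log4}=\frac{\pi^2}{8V^2\log2}\,(1+O(1/V)).\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:numerical}
There is a function $\theta(\cdot)$ on $(0,1]$ with $c\ell\le\theta(\ell)\le\min\{\ell,1/4\}$ and $\theta(\ell)=(1-O(\sqrt\ell))\,\ell/\log4$ that has the following property. Let $q_1,q_2>0$ sum to one. For $i=1,2$, let $e_i,h_i\ge0$ and $m_i\in\mathbb R$ satisfy $|m_i|\le e_i(1+e_i)$ and $h_i\le1+2e_i$. Suppose that
\[
\sum_iq_im_i=0,\qquad\sum_iq_im_i^2\ge\ell,\qquad\sum_iq_ih_i\le1-\tfrac12\sum_iq_ie_i^2.
\]
Then $\sum_iq_i^{1-\theta(\ell)}h_i\le1$.
\end{lemma}

\begin{proof}
It suffices to treat $\ell\le\ell_0$ for a small universal $\ell_0\le1/4$, and to set $\theta(\ell)=\theta(\ell_0)$ for larger $\ell$. Assume $q=q_1\le1/2$, and write $e=e_1$ and $E=\sum_iq_ie_i^2$. The conditions on $m_i$ give
\begin{equation}\label{eq:n1}
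\ell\le qm_1^2/(1-q)\le2qe^2(1+e)^2.
\end{equation}
Suppose that $0<\theta\le\ell$ and $\sum_iq_i^{1-\theta}h_i>1$. Then
\begin{equation}\label{eq:n2}
E/2<D:=\sum_iq_i(q_i^{-\theta}-1)h_i.
\end{equation}
By concavity, $q^{-\theta}-1\le4\theta(q^{-1/4}-1)$ and $q_2^{-\theta}-1\le\theta(1/q_2-1)\le2\theta q$. Since $q_2h_2\le1$, we get $D\le4\ell q^{3/4}(1+2e)$. So \eqref{eq:n2} implies
\[
q^{1/4}e^2<8\ell(1+2e).
\]
If $e\ge1$, this gives $q^{1/4}e<24\ell$, and \eqref{eq:n1} gives $\ell\le8qe^4<8(24\ell)^4$. That is impossible for small $\ell_0$. Hence $e<1$, and then $q^{1/4}e^2<24\ell\le192qe^2$. Thus $q>192^{-4/3}$.

Both $q_i$ are now bounded below, and $E<2D=O(\ell)$. Therefore $e_1,e_2=O(\sqrt\ell)$, and the conditions on $m_i$ give $E\ge(1-O(\sqrt\ell))\ell$. Since $\sum_iq_i^{1-\theta}\le2^\theta$, we also have
\[
D\le(1+O(\sqrt\ell))(2^\theta-1)\le(1+O(\sqrt\ell))\,\theta\log2.
\]
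By \eqref{eq:n2}, $\theta>(1-C_0\sqrt\ell)\,\ell/\log4$ for a universal $C_0$. Define $\theta(\ell)$ to be the right-hand side, and decrease $\ell_0$ so that $C_0\sqrt{\ell_0}\le1/2$.
\end{proof}

\begin{lemma}\label{lem:digits}
In Step 1 of the proof of Lemma \ref{lem:construct}, let $I'$ be a daughter of $I_w$. Let $J\subset I'$ be an interval of positive length that shares an endpoint with $I_w$. Then $\Pp(B=1\mid U\in J)$ lies between $\Pp(B=1\mid U\in I')$ and $\Pp(B=1\mid U\in I_w)$.
\end{lemma}

\begin{proof}
We may work with $Z$ in place of $U$. Let $F_i$ be its distribution function given $B=i$. Put $p=(1+\delta)/2$ and $q=1-p$, so that $r=p/q$. Deleting the first digit exchanges the two conditional laws, and so does flipping all digits. Hence $F_1(1-s)=1-F_0(s)$, and
\begin{align*}
F_0(s)&=pF_1(2s),&F_1(s)&=qF_0(2s)&&(s\le1/2),\\
F_0(s)&=p+qF_1(2s-1),&F_1(s)&=q+pF_0(2s-1)&&(s\ge1/2).
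\end{align*}
We prove $F_1\le F_0\le rF_1$ at dyadic rationals, by induction on the denominator. It holds at $0$ and $1$. For $s\le1/2$, the induction hypothesis gives
\[
F_1(s)=qF_0(2s)\le pF_1(2s)=F_0(s)\le pF_0(2s)=rF_1(s).
\]
For $s>1/2$, it gives $F_0(s)\le p+rpF_0(2s-1)=rF_1(s)$. Also $F_0(s)-F_1(s)=F_0(1-s)-F_1(1-s)\ge0$ by the case just proved. Continuity extends the inequalities to all $s$.

The likelihood ratio $F_1(s)/F_0(s)$ of $[0,s]$ thus lies between $1/r$ and $1$, which are its values at $s=1/2$ and $s=1$. By Bayes' rule, this proves the lemma for the left daughter of the root, under any prior on $B$. Symmetry handles the right daughter. Given a word $w$, the remaining digits have the same pair of conditional laws, exchanged if $w$ has odd length. The argument therefore applies in every $I_w$.
\end{proof}

\begin{lemma}\label{lem:weights}
Every grid has $\log W\le CV^{1/3}$. If $d_0\le2$, then $W\le4V$. If every $V_j$ equals $2$, then $W\le8d_0^{(d_0+5)/2}$.
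\end{lemma}

\begin{proof}
Order the variables so that $V_1\ge V_2\ge\cdots$, and let $\chi$ be a threshold function.

If $d_0=1$, take $g=\chi$. If $d_0=2$, write $\chi=\mathrm{sgn}(g_1+g_2)$. Let $r(x_2)\in\{1,\dots,V_2\}$ rank the intervals of the second variable by their values of $g_2$, with ties broken arbitrarily. Let $m(x_1)$ count the intervals on which $\chi(x_1,\cdot)=-1$. Then $\chi=1$ exactly when $r>m$. So $g=2r-2m-1$ satisfies $\chi g\ge1$, and $\TV(g)\le2V_2^2+2V_1V_2\le4V$.

In general we use the determinant method of \cite{MTT}. Let $N=\sum_jV_j\le V$. Let $A$ be the incidence matrix of the cells against the $N$ grid intervals, with row $x$ multiplied by $\chi_x$. A solution of $Av\ge\one$ lists the component values of an additive $g$ with $\chi g\ge1$, and such a solution exists. Keep a maximal linearly independent set of columns, and set the other unknowns to zero. The resulting polyhedron is nonempty and has a vertex, which solves a nonsingular square subsystem with equality. Let $Q$ be the largest absolute value of a minor of $A$. By Cramer's rule, the entries of the vertex have size at most $NQ$. Hence
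\[
W(\chi)\le2N^2Q.
\]

If every $V_j=2$, then $N=2d_0$, the rank of $A$ is at most $d_0+1$, and each row has norm $\sqrt{d_0}$. Hadamard's inequality gives $Q\le d_0^{(d_0+1)/2}$, which proves the third claim.

It remains to prove the first claim for $d_0\ge3$. Up to row signs, the columns of the first two variables form the incidence matrix of a bipartite multigraph. All their minors therefore lie in $\{-1,0,1\}$. Expand a minor of $A$ successively along its columns that belong to variables $j\ge3$. Its absolute value is at most the product of the numbers of nonzero entries in those columns. The minor has at most $N$ rows, so the columns of any one variable contain at most $N$ nonzero entries in total. The arithmetic--geometric mean inequality gives
\[
\log Q\le\sum_{j\ge3}V_j\log(1+N/V_j).
\]
For $j\ge4$ we have $V_j\le V^{1/4}$, and $d_0\le\log_2V$. These terms sum to $O(V^{1/4}\log^2V)$. For $j=3$, the inequalities $N\le d_0V_1$ and $V\ge2^{d_0-3}V_1V_3^2$ give $N/V_3\le3V/V_3^3$. Since $\log(1+x)\le3x^{1/3}$, this term is at most $3(3V)^{1/3}$. Thus $\log W\le CV^{1/3}$.
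\end{proof}

\end{document}
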